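# How Much Can Confidence-rated Prediction Save in Active Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based active learning replaces the disagreement coefficient $\theta$ in label complexity bounds by an abstention coefficient $\varphi_c$, where $c$ is the fraction of the current error that a confidence-rated predictor may commit. In the standard example this saves a factor of $\sqrt d$. We ask how large the saving can be on a smooth problem with $d$ parameters, and show that the largest value of $\theta/\varphi_c$ is

$$d\cdot\exp\Big(-(2+o(1))\sqrt{\ln(1/c)\,\ln d}\Big).$$

Linear classifiers with independent heavy-tailed features attain this value. The proof shows that one point of the error-abstention curve forces a dimension-free power law on the rest of the curve. We then turn to problems where abstention saves nothing, so that both bounds are quadratic in $d$. For linear classifiers under a regularity condition, we give an agnostic algorithm with several grades of confidence whose label complexity is nearly linear in $d$ and involves neither coefficient.

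## 1 Introduction

A noise-tolerant active learner usually maintains a set of candidate classifiers and spends its labels where the candidates leave the answer uncertain. A disagreement-based learner counts an example as uncertain once two candidates differ on it. Zhang and Chaudhuri [Zha, ZC14] proposed a finer rule. They build a predictor that may abstain and may make a small controlled error, and they query only where it abstains.

Their bound is never worse than the disagreement-based one, up to logarithmic factors. For linear classifiers under a Gaussian distribution it is better by about $\sqrt d$, and [Zha] asks for further settings with an improvement. In this report we ask the extremal question: *what is the most that confidence-rated prediction can save on a smooth $d$-parameter problem?* Known results place the answer between $\sqrt d$ and $d$, and neither end turns out to be correct.

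Section 2 sets up the model and Section 3 reviews earlier work. Section 4 answers the question, including the constant in the exponent. Section 5 shows that a learner can do better than the choice between predicting and abstaining allows, by grading its confidence.

## 2 The Problem and the Model

### 2.1 Active Learning and Confidence-rated Prediction

Examples $(x,y)$ with $y\in\{-1,1\}$ come from a distribution $D$ with marginal $D_{\mathcal X}$. The best classifier in the class $\mathcal H$ is $h^*$, and $\nu=\mathrm{err}(h^*)$. A learner must reach error $\nu+\epsilon$ with probability $1-\delta$, and pays only for labels. We write $\rho(h,h')=\mathbb P(h(x)\ne h'(x))$. The set $\mathrm B(h,r)$ is the closed $\rho$-ball in $\mathcal H$, and $\mathrm{DIS}(V)$ is the set of points where two members of $V$ differ.

A *confidence-rated predictor* is a randomized map $P:\mathcal X\to\{-1,1,\perp\}$. Let $\Phi(V,\eta)$ be the infimum of $\mathbb P(P(x)=\perp)$ over predictors satisfying $\mathbb P(P(x)=-h(x))\le\eta$ for every $h\in V$. For $c\in(0,1)$ we compare

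$$\theta=\limsup_{r\downarrow0}\frac{\mathbb P(\mathrm{DIS}(\mathrm B(h^*,r)))}{r},\qquad \varphi_c=\limsup_{r\downarrow0}\frac{\Phi(\mathrm B(h^*,r),cr)}{r}.$$

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is an absolute constant that may change between occurrences. We make the usual measurability assumptions.

### 2.2 Smooth Problems

Without some restriction, $\theta/\varphi_c$ can be infinite at VC dimension one. For each $j\ge1$, take a "stem" of mass $4^{-j}$ and many "leaves", each of mass at most $c4^{-j}$, with total mass $2^{-j-1}$. Let each $h\neq h^*$ flip $h^*$ on one stem and one of its leaves. Then $\theta=\infty$, while abstaining on stems gives $\varphi_c\le4/3$. We therefore consider classes that are differentiable at $h^*$.

**Definition 1.** The problem is *smooth of dimension $d$* if there are classifiers $h_v\in\mathcal H$, indexed by a neighbourhood of $0\in\mathbb R^d$ with $h_0=h^*$, and a measure $\mu$ on $\mathbb R^d$, such that:

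(a) $\|v\|=\int|v\cdot z|\,d\mu(z)$ is a finite norm;

(b) for every $\gamma>0$, some $r>0$ has $\mathrm B(h^*,r)\subseteq\{h_v:|v|\le\gamma\}$;

(c) for every nonempty compact $A\subset\mathbb R^d$,
$$\lim_{t\downarrow0}\frac{\mathbb P(\mathrm{DIS}(\{h_{tv}:v\in A\}))}{t}=\int\Big(\max_{v\in A}v\cdot z-\min_{v\in A}v\cdot z\Big)d\mu(z).$$

This abstracts the setting of [Fri09]. Suppose $h_v=\mathrm{sign}\,F(\cdot,v)$ with $F$ continuously differentiable and $\nabla_xF\ne0$ on the decision boundary, and suppose the density is continuous with compact support. Then (c) follows from the coarea formula with $z=\nabla_vF(x,0)$. Conditions (a) and (b) say that the parameter is identifiable. Linear classifiers need less.

**Fact 1.** *Let $\mathcal H$ be the homogeneous linear classifiers on $x=(x_0,z)\in\mathbb R\times\mathbb R^d$, and let $h_v=\mathrm{sign}(x_0+v\cdot z)$ and $h^*=h_0$. Suppose $x_0$ has a conditional density $q(\cdot|z)$ that is continuous at $0$, with $\mathbb E[|z|\sup_s q(s|z)]<\infty$. Suppose $\mu(dz)=q(0|z)\mathbb P(dz)$ is not supported on a proper subspace. Then the problem is smooth, and $\rho(h_u,h_v)=(1+o(1))\|u-v\|$ as $u,v\to0$.*

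*Proof.* Condition (a) is immediate. Given $z$, the region in (c) is an interval of values of $x_0$ that shrinks to $0$, so dominated convergence gives (c). Likewise, for $|u|,|v|\le\gamma$,
$$\big|\rho(h_u,h_v)-\|u-v\|\big|\le|u-v|\;\mathbb E\Big[|z|\sup_{|s|\le\gamma|z|}|q(s|z)-q(0|z)|\Big],$$
and the expectation tends to $0$ with $\gamma$. For (b), note that $\rho(h_v,h_0)$ is nondecreasing along rays. Also, a classifier $\mathrm{sign}(w_0x_0+v\cdot z)$ with $w_0\le0$ is at least as far from $h_0$ as every $h_{sv}$ with $s>0$. ∎

Let $\|z\|_*=\sup_{\|v\|\le1}v\cdot z$. The following formula is essentially from [Fri09].

**Lemma 1.** *On a smooth problem, $\theta=2\int\|z\|_*\,d\mu$.*

*Proof.* Applying (c) to small balls around $u$ shows that
$$\rho(h_{t_nu_n},h_{t_nu})=o(t_n)\quad\text{whenever }t_n\downarrow0,\ u_n\to u.\tag{1}$$
With $A=\{0,u\}$, (c) gives $\rho(h_{tu},h_0)=t\|u\|+o(t)$. By (1) and compactness, $\rho(h_v,h_0)=(1+o(1))\|v\|$ as $v\to0$. By (b), for each $\lambda>1$ and all small $r$,
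$$\{h_v:\|v\|\le r/\lambda\}\subseteq\mathrm B(h^*,r)\subseteq\{h_v:\|v\|\le\lambda r\}.\tag{2}$$
Now apply (c) to the unit ball of $\|\cdot\|$. ∎

## 3 Existing Solutions

### 3.1 Disagreement-Based and Confidence-Based Active Learning

When $\nu=O(\epsilon)$, disagreement-based learners [BBL09, Han07, DHM07] use about $\theta d$ labels to halve their excess error. For smooth problems Friedman [Fri09] proved $\theta=O(d^{3/2})$. Mahalanabis [Mah11] improved this to $O(d)$, which is tight.

For the confidence-based learner we use the following consequence of [ZC14, Theorem 4]. Suppose $\nu=0$ and $\Phi(\mathrm B(h^*,r),r/256)\le\phi r$ for all $r$, where $\phi\ge2$. Then on a class of VC dimension $O(d)$ their agnostic algorithm queries
$$O\Big(\phi\Big(d\ln\phi+\ln\frac{\ln(1/\epsilon)}{\delta}\Big)\ln\frac1\epsilon\Big)\tag{3}$$
labels. For isotropic log-concave distributions $\phi=O(1)$, which recovers margin-based learning [BL13]. Hanneke [Han16] later used the coefficient $\varphi_c$ to analyze passive learning.

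### 3.2 Other Approaches

Hanneke [Han25] removes the coefficients from the leading term $d\nu^2/\epsilon^2$. When $\nu=O(\epsilon)$ the remaining term dominates, and to our knowledge its distribution-dependent forms still multiply $d$ by a coefficient. Price and Zhou [PZ23] are optimal up to the logarithm of a covering number, which here is at least of order $d$. Katz-Samuels et al. [KZJJ21] bound the label complexity by the value of an experimental design problem, which they compare with $\theta d$.

### 3.3 Pros and Cons

These results are very general. However, they do not say how far apart $\theta$ and $\varphi_c$ can be, and the explicit bounds they yield on smooth problems can be quadratic in $d$. Table 1 summarizes what we add.

**Table 1: Dependence on the dimension**

| Quantity | Previously | This report |
|---|---|---|
| Largest $\theta/\varphi_c$ | between $\sqrt d$ and $d$ | $d\,e^{-(2+o(1))\sqrt{\ln(1/c)\ln d}}$ |
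| Largest $\theta$ when $\varphi_c\le\phi$, a large constant | between $\sqrt d$ and $d$ | $d^{\,1-(1+o(1))\ln(1/c)/\ln\phi}$ |
| Labels per halving on regular linear problems, $\nu=O(\epsilon)$, up to logarithms | $d^2$ | $d$ |

Our tools come from the geometry of $L_1$. Theorem 1 is a quantitative form, for $\Phi$, of Rosenthal's theorem on subspaces of $L_1$ [Ros73]. Its proof uses the submultiplicativity argument of Pisier [Pis73]. Our extremal example is the classical embedding of $\ell_p$ in $L_1$ by stable variables. Section 5 adapts an entropy estimate of [BLM89], and is a classification analogue of Lewis-weight sampling for active $\ell_1$ regression [CD21, PPP21].

## 4 The Largest Saving from Confidence-rated Prediction

In Sections 4.1 and 4.2 we fix a smooth problem of dimension $d$.

### 4.1 Predictors and Envelopes

Near $h^*$, an abstention region is a band around the decision boundary whose width varies with $z$. For a finite subset $A$ of the unit ball of $\|\cdot\|$, put $b_A(z)=\max_{v\in A}|v\cdot z|$, with $b_\emptyset=0$. We call $b_A$ an *$a$-envelope* if
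$$\int(|u\cdot z|-b_A(z))_+\,d\mu\le a\quad\text{for all }\|u\|\le1.$$
Note that $\int b_A\,d\mu\le|A|$.

**Lemma 2.**

*(i) Every $A$ satisfies $2\int b_A\,d\mu\le\varphi_c+2c|A|$. In particular, $\varphi_c\ge2(1-c)$.*

*(ii) If $b_A$ is an $a$-envelope and $a<c$, then $\varphi_c\le2\int b_A\,d\mu$.*

*(iii) If $\int b_A\,d\mu\le ak$ whenever $|A|=k$, then some $A$ with $|A|<k$ gives an $a$-envelope.*

*Proof.* (i) Fix $\lambda>1$. By (2), the classifiers $h_{\pm rv/\lambda}$ for $v\in A$ lie in $\mathrm B(h^*,r)$ when $r$ is small. On their disagreement region, a predictor either abstains or errs against one of them. That region therefore has mass at most $\Phi(\mathrm B(h^*,r),cr)+2|A|cr$. Divide by $r$, apply (c), and let $\lambda\downarrow1$. A single unit vector gives the last claim.

(ii) Choose $\lambda>1$ with $\lambda a<c$. Put $t=\lambda r$ and $A'=A\cup(-A)\cup\{0\}$. Abstain on $\mathrm{DIS}(\{h_{tv}:v\in A'\})$ and predict $h_0$ elsewhere. The abstention probability is $2t\int b_A\,d\mu+o(t)$.

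The error against $h_{tu}$ equals the mass that the disagreement region gains when $u$ is added to $A'$. By (c) this is $t\int(|u\cdot z|-b_A)_+\,d\mu+o(t)$. By (1) and compactness, it is at most $ta+o(t)$ uniformly over $\|u\|\le1$. By (2), the predictor has error at most $cr$ on $\mathrm B(h^*,r)$ for small $r$. Let $\lambda\downarrow1$.

(iii) Start from $A=\emptyset$. While $b_A$ is not an $a$-envelope, add a violating $u$ to $A$. Each step raises $\int b_A\,d\mu$ by more than $a$, so there are fewer than $k$ steps. ∎

### 4.2 A Power Law for the Error-Abstention Curve

An envelope leaves a fraction of the error uncontrolled, and in the example with stems and leaves all of $\theta$ hides in that fraction. On a smooth problem we can add parameter vectors, and this lets us reuse the envelope on sums.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Let $\beta(k)$ be the least number such that
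$$\mathbb E\Big\|\sum_{i=1}^k\sigma_iv_i\Big\|^2\le\beta(k)^2\,k\sum_{i=1}^k\|v_i\|^2\quad\text{for all }v_1,\dots,v_k.$$
Then
$$\beta(k)\le1,\qquad\beta(kl)\le\beta(k)\beta(l).\tag{4}$$
The first bound follows from the triangle and Cauchy–Schwarz inequalities. For the second, split the sum into $k$ blocks of length $l$ and multiply each block by a fresh sign, which does not change the distribution. Apply the definition across the blocks, and then within each block.

For the rest of this subsection, fix $0<\tau<(1-c)/2$ and put
$$k=\lceil\varphi_c/\tau^3\rceil.$$
Lemma 2(i) gives $2\le k\le2\varphi_c/\tau^3$.

**Lemma 3.** $\beta(k)<c+2\tau$.

*Proof.* By Lemma 2(i), sets of size $\lceil\varphi_c/(2\tau)\rceil$ satisfy $\int b_A\,d\mu\le(c+\tau)|A|$. So Lemma 2(iii) provides a $(c+\tau)$-envelope $b$ with $\int b\,d\mu\le\varphi_c/(2\tau)$.

Given $v_1,\dots,v_k$, put $f_i(z)=v_i\cdot z$ and $\Sigma^2=\sum_i\|v_i\|^2$. Let $g_i$ be $f_i$ truncated to $[-\|v_i\|b,\|v_i\|b]$. The parts removed are small:
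$$\sum_i\int|f_i-g_i|\,d\mu\le(c+\tau)\sum_i\|v_i\|\le(c+\tau)\sqrt k\,\Sigma.$$
The parts kept satisfy $g_i^2\le b\|v_i\||f_i|$. By Minkowski's integral inequality and Cauchy–Schwarz,
$$\Big(\mathbb E\Big(\int\Big|\sum_i\sigma_ig_i\Big|d\mu\Big)^2\Big)^{1/2}\le\int\Big(\sum_ig_i^2\Big)^{1/2}d\mu\le\Big(\int b\,d\mu\Big)^{1/2}\Sigma.$$
Hence $\beta(k)\le c+\tau+\sqrt{\varphi_c/(2\tau k)}\le c+\tau+\tau/\sqrt2$. ∎

**Theorem 1.** *On every smooth problem, $\varphi_{(c+2\tau)^j}\le2k^j$ for all integers $j\ge1$.*

*Proof.* Let $m=k^j$ and $A=\{v_1,\dots,v_m\}$. Jensen's inequality gives $b_A(z)\le\mathbb E|\sum_i\sigma_iv_i\cdot z|$, so $\int b_A\,d\mu\le\beta(m)m$. By Lemma 2(iii), some $\beta(m)$-envelope has integral at most $m$. By (4) and Lemma 3, $\beta(m)<(c+2\tau)^j$. Apply Lemma 2(ii). ∎

Thus a dimension-free bound on $\varphi_c$ for a single $c<1$ gives a dimension-free bound on every $\varphi_{c'}$, polynomial in $1/c'$. To reach $\theta$, which corresponds to error zero, we show that sums of about $d$ vectors are enough.

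**Lemma 4.** *If $d\le m\le2d$, then $\theta\le Cd\ln(2d)\,\beta(m)$.*

*Proof.* Lewis's theorem [Lew78] provides a linear change of coordinates after which $\int zz^\top|z|^{-1}d\mu=I$. Taking traces shows that $|z|\,d\mu/d$ is a probability measure. Let $\xi=z/|z|$ under this measure. Then, using Lemma 1,
$$\mathbb E\,\xi\xi^\top=I/d,\qquad\|v\|=d\,\mathbb E|v\cdot\xi|,\qquad\theta=2d\,\mathbb E\|\xi\|_*.$$
Also $|v|^2=d\,\mathbb E(v\cdot\xi)^2\le|v|\,\|v\|$, so $|v|\le\|v\|$.

Take independent copies $\xi_1,\dots,\xi_m$ of $\xi$. For each, choose $v_i$ with $\|v_i\|=1$ and $v_i\cdot\xi_i=\|\xi_i\|_*$. Put $\Xi=\sum_i\sigma_i\xi_i$. Averaging over the signs removes the cross terms, so
$$m\,\mathbb E\|\xi\|_*=\mathbb E\Big[\Big(\sum_i\sigma_iv_i\Big)\cdot\Xi\Big]\le\beta(m)\,m\,\big(\mathbb E\|\Xi\|_*^2\big)^{1/2}.\tag{5}$$

To bound the last factor, let $q=2+\ln d$. For $\|v\|\le1$, we have $v\cdot\Xi=\mathbb E_\xi[F\,(\xi\cdot\Xi)]$ with $F=d\,v\cdot\xi$. Since $\mathbb E|F|\le1$ and $|F|\le d$, the norm of $F$ in $L_{q/(q-1)}$ is at most $d^{1/q}\le e$. Hölder's inequality gives
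$$\|\Xi\|_*^q\le e^q\,\mathbb E_\xi|\xi\cdot\Xi|^q.$$
For fixed $\xi$, the variable $\xi\cdot\Xi$ is a sum of independent symmetric terms bounded by $1$, with total variance $m/d\le2$. Since $\cosh y\le1+y^2$ on $[-1,1]$, we get $\mathbb E\,e^{\pm\xi\cdot\Xi}\le e^2$. Its $q$-th absolute moment is therefore at most $(Cq)^q$. So $(\mathbb E\|\Xi\|_*^2)^{1/2}\le Cq$, and (5) finishes the proof. ∎

**Theorem 2.** *On every smooth problem of dimension $d$,*
$$\theta\le Cd\ln(2d)\,(c+2\tau)^{\lfloor\ln d/\ln k\rfloor}.$$

*Proof.* Let $j=\lfloor\ln d/\ln k\rfloor$ and $m=k^j\lceil d/k^j\rceil$. Then $d\le m\le2d$, and $\beta(m)\le\beta(k)^j$ by (4). Apply Lemmas 3 and 4. ∎

### 4.3 Linear Classifiers with Stable Features

Theorem 1 suggests that the extremal problem has an exact power law. Fix $1<p\le3/2$, and let $S$ be the symmetric stable variable with $\mathbb Ee^{itS}=e^{-|t|^p}$. The *$p$-stable problem* is the instance of Fact 1 with independent coordinates, where $x_0$ is uniform on $[-1,1]$ and each $z_i$ is distributed as $S$. Here $v\cdot z$ has the law of $\|v\|_pS$.

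**Lemma 5.** *In the $p$-stable problem,*

*(i) $\Phi(\mathrm B(h^*,r),cr)\le\frac{4(p-1)}{1-c}\,c^{-1/(p-1)}\,r$ for all $r>0$;*

*(ii) $\mathbb P(\mathrm{DIS}(\mathrm B(h^*,r)))\ge(p-1)\,d^{1/p}\,r/C$ for all $r\le1/d$.*

*Proof.* We start with two estimates on $S$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$ gives $\mathbb E|S|=\frac2\pi\int_0^\infty(1-e^{-t^p})\,t^{-2}dt$. We have $\frac s{1+s}\le1-e^{-s}\le\min(s,1)$, and
$$\int_0^\infty\frac{t^{p-2}}{1+t^p}dt=\frac{\pi/p}{\sin(\pi(p-1)/p)}\ge\frac1{p-1}.$$
Therefore
$$\frac2{\pi(p-1)}\le\mathbb E|S|\le\frac{2p}{\pi(p-1)}.\tag{6}$$
Put $a=c^{-1/(p-1)}$ and $b=4a/\pi$. In the identity for $|y|$, the range $t>1/a$ contributes at most $b$. Hence
$$\mathbb E(|S|-b)_+\le\frac2\pi\int_0^{1/a}t^{p-2}dt=\frac{2c}{\pi(p-1)}\le c\,\mathbb E|S|.$$
So the concave function $\Psi(t)=\mathbb E\min(|S|,t)$ satisfies $\Psi(b)\ge(1-c)\mathbb E|S|$.

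(i) By (6), it suffices to bound the abstention by $2br/\Psi(b)$. For $r\ge1/2$ this is trivial, because $\Psi(b)\le b$. For $r<1/2$ the ball is $\{h_v:\|v\|_p\le\lambda\}$, where $r=\frac\lambda2\Psi(1/\lambda)$. Let $b'=\min(b,1/\lambda)$. Abstain when $|x_0|\le\lambda b'$, and predict $h^*$ otherwise.

The error against any member of the ball is at most $\frac\lambda2(\Psi(1/\lambda)-\Psi(b'))$. This is zero if $b'=1/\lambda$. Otherwise it is at most $cr$, since $\Psi(b)\ge(1-c)\Psi(1/\lambda)$. By concavity, the abstention probability is
$$\lambda b'\le\frac{2rb'}{\Psi(b')}\le\frac{2rb}{\Psi(b)}.$$

(ii) The Lévy measure of $S$ is $\kappa_p|y|^{-1-p}dy$, where $\kappa_p\ge1/C$ for $1<p\le3/2$. So a jump of size greater than $d^{1/p}$ occurs with probability at least $1/(Cd)$. Given that one occurs, $S$ is such a jump plus an independent symmetric variable. Hence $\mathbb P(|S|>d^{1/p})\ge1/(Cd)$, and $\max_i|z_i|>d^{1/p}$ with probability at least $1/C$.

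Let $\lambda=2r/\mathbb E|S|$. The classifiers $h_{\pm\lambda e_i}$ lie in $\mathrm B(h^*,r)$, and their disagreement region has mass $\mathbb E\min(1,\lambda\max_i|z_i|)$. By (6), $(p-1)r\le\lambda\le2r$. In particular $\lambda d^{1/p}\le2$, and the claim follows. ∎

### 4.4 The Main Result

**Theorem 3.** *Fix $c\in(0,1)$. As $d\to\infty$, the supremum of $\theta/\varphi_c$ over smooth problems of dimension $d$ is*
$$d\cdot\exp\Big(-(2+o(1))\sqrt{\ln(1/c)\,\ln d}\Big).$$
*The same holds if the supremum is restricted to homogeneous linear classifiers with independent features.*

*Proof.* For the upper bound, fix $\tau$ and put $\alpha=\ln\frac1{c+2\tau}$. By Theorem 2 and $\varphi_c\ge\tau^3k/2$,
$$\frac\theta{\varphi_c}\le\frac{Cd\ln(2d)}{c\tau^3}\exp\Big(-\frac{\alpha\ln d}{\ln k}-\ln k\Big)\le\frac{Cd\ln(2d)}{c\tau^3}\,e^{-2\sqrt{\alpha\ln d}}.$$
Let $d\to\infty$ and then $\tau\downarrow0$.

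For the lower bound, take the $p$-stable problem with $p-1=\sqrt{\ln(1/c)/\ln d}$. By Lemma 5 and $1/p\ge1-(p-1)$,
$$\frac\theta{\varphi_c}\ge\frac{1-c}C\,d^{1/p}c^{1/(p-1)}\ge\frac{1-c}C\,d\,e^{-2\sqrt{\ln(1/c)\ln d}}.\qquad∎$$

Choosing $p-1=\ln(1/c)/\ln\phi$ instead, Theorem 2 and Lemma 5 give the following tradeoff.

**Corollary 1.** *Fix $c$. Among smooth problems with $\varphi_c\le\phi$, the largest $\theta$ is $d^{\,1-(1+o(1))\ln(1/c)/\ln\phi}$, where first $d\to\infty$ and then $\phi\to\infty$.*

The gap also appears in the number of labels actually queried. Say that a stream-based learner has *slack $d$* if it queries every example in the disagreement region of its candidate set, and never discards a classifier that has made at most $d$ mistakes on the stream. The agnostic disagreement-based learner of [Zha, Algorithm 3], with its VC threshold, has this property and reads at least $1/\epsilon$ examples. The noise-free algorithm CAL does not have slack $d$.

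**Corollary 2.** *Fix $p\in(1,3/2]$. Consider the $p$-stable problem with $d\ge2$, $\nu=0$ and $\epsilon\le d^{-4}$.*

*(1) The agnostic confidence-based algorithm queries $O_p\big((d+\ln\frac{\ln(1/\epsilon)}\delta)\ln\frac1\epsilon\big)$ labels with probability $1-\delta$.*

*(2) A learner with slack $d$ that reads at least $1/\epsilon$ examples queries $\Omega_p(d^{1+1/p}\ln\frac1\epsilon)$ labels in expectation.*

*Proof.* Part (1) follows from (3) and Lemma 5(i). For part (2), let $t\ge d^2$ and fix $x\in\mathrm{DIS}(\mathrm B(h^*,d/(2t)))$. Some $h$ in this ball differs from $h^*$ at $x$. By Markov's inequality, $h$ is still a candidate after $t$ examples with probability at least $1/2$, and $h^*$ always is. By Lemma 5(ii), example $t+1$ is queried with probability at least $(p-1)d^{1+1/p}/(Ct)$. Sum over $t$. ∎

As $p\downarrow1$, the separation approaches $d$ against $d^2$. The constant in part (1) contains the factor $256^{1/(p-1)}$, so this is a statement about large dimension.

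## 5 Active Learning via Graded Confidence

Abstention can also save nothing. In Fact 1, let $x_0$ be uniform on $[-1,1]$ and let $z$ be an independent uniformly random coordinate vector. Lemma 2(i) with $A=\{2de_1,\dots,2de_d\}$ gives $\varphi_c\ge2(1-c)d$, so both label complexity bounds are of order at least $d^2$. We now show that this second factor of $d$ can be avoided for a broad family of linear problems.

In this section we identify $w\in\mathbb R^d$ with the classifier $\mathrm{sign}(w\cdot x)$, and the hypothesis class is a set $W\subseteq\mathbb R^d$. As in [PZ23], the learner knows $D_{\mathcal X}$. The labels are arbitrary.

**Definition 2.** For $K\ge1$, the pair $(W,D_{\mathcal X})$ is *$K$-regular* if for all $w,w'\in W$ there is a $v$ such that $w+v$ is a positive multiple of $w'$ and, for every interval $J\subseteq[-8d,8d]$,
$$\mathbb P\big((w+tv)\cdot x=0\text{ for some }t\in J\big)\le K\rho(w,w')\,|J|.$$

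In words, a hyperplane turning from $w$ towards $w'$ never sweeps mass much faster than its average rate between them. The condition concerns only two-dimensional marginals. Here are two examples, both with $v=w'-w$.

**Graph boundaries.** Let $x=(x_0,z)$ with $z$ arbitrary, and let $W=\{(1,u):|u\cdot z|\le1\text{ a.s.}\}$. Suppose the conditional density of $x_0$ is at most $q_{\max}$ everywhere and at least $q_{\min}$ on $[-1,1]$. Then $K=q_{\max}/q_{\min}$ works. This includes the problem above, with $K=1$.

**Smooth linear problems.** By the last claim of Fact 1, every sufficiently small ball around $h^*$ is $2$-regular. When $\nu$ is small enough, a passive phase whose cost does not depend on $\epsilon$ confines the search to such a ball.

### 5.1 The Algorithm

The algorithm has two components: an estimation procedure and an outer loop. The estimation procedure repeatedly sets aside at least half of the remaining pool as a *grade*, and gives every grade the same number of labels. The grades come from the following result.

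**Fact 2** ([CLM+15, Lemma 1], with $\alpha=2d/n$). *For any $a_1,\dots,a_n\in\mathbb R^d$ there are weights $\omega_i\in[0,1]$, at least half of them equal to $1$, such that every vector $g=(\omega_i\,v\cdot a_i)_{i\le n}$ satisfies $\|g\|_\infty^2\le\frac{2d}n\|g\|_2^2$.*

We apply it to the vectors $x/(w\cdot x)$. Informally, the points that keep weight $1$ are those whose margin is large compared with how far the other points allow it to move. Below, $C_1$ is a large absolute constant and $C_2$ is large given $C_1$.

**Algorithm 1** Estimation with Graded Confidence

1. **Inputs:** a set $V\subseteq W$ of $\rho$-diameter at most $r$, accuracy $\eta\le r$, failure probability $\delta\le1/2$.
2. Set $N=\lceil C_2(dKr/(\eta\delta))^7\rceil$, $L=\log_2(2N)$, $\tau=\eta/(C_1KrL)$ and $m=\lceil dL^4/\tau^2\rceil$.
3. Pick any $w\in V$ and let $M=\mathbb P(\mathrm{DIS}(V))$. If $M=0$, return $\hat\Delta\equiv0$.
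4. Draw a pool $U$ of $N$ examples conditioned on $\mathrm{DIS}(V)$, with labels hidden. Set $R\leftarrow U$.
5. While $R\ne\emptyset$:
   - Apply Fact 2 to $\{x/(w\cdot x):x\in R\}$, and let the grade $G$ be the points of weight $1$.
   - Draw a sample $S_G$ of $m$ points from $G$, uniformly with replacement, and query their labels.
   - Set $R\leftarrow R\setminus G$.
6. Return $\hat\Delta(w')=\frac MN\sum_G\frac{|G|}m\sum_{S_G}\psi_{w'}$, where $\psi_{w'}=I(w'\text{ errs})-I(w\text{ errs})$.

**Algorithm 2** Active Learning with Graded Confidence

1. **Inputs:** $K$, target excess error $\epsilon\le1/2$, failure probability $\delta\le1/2$. Set $V_0=W$.
2. For $k=1,\dots,k_0=\lceil\log_2(1/\epsilon)\rceil$, with $\epsilon_k=2^{-k}$:
   - Run Algorithm 1 on $V_{k-1}$ with $r_k=\mathrm{diam}(V_{k-1})+\epsilon_k$, accuracy $\epsilon_k/4$ and failure probability $\delta/k_0$.
   - Set $V_k=\{w'\in V_{k-1}:\hat\Delta(w')\le\min_{V_{k-1}}\hat\Delta+\epsilon_k/2\}$.
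3. Return any member of $V_{k_0}$.

### 5.2 Label Complexity

**Lemma 6.** *On a $K$-regular problem, Algorithm 1 queries $O(dL^7K^2r^2/\eta^2)$ labels. With probability $1-\delta$,*
$$|\hat\Delta(w')-(\mathrm{err}(w')-\mathrm{err}(w))|\le\eta\quad\text{for all }w'\in V.$$

*Proof.* There are at most $L$ grades, which gives the label count. We prove accuracy in four steps.

**Step 1: the pool.** Taking $J=\{0\}$ in Definition 2 shows that $w\cdot x\ne0$ almost surely. To each $w'\in V$ attach $f(x)=-(v\cdot x)/(w\cdot x)$, with $v$ from Definition 2. Then $w'$ agrees with $w$ where $f<1$ and disagrees where $f>1$. Since $(w+tv)\cdot x=0$ exactly when $tf(x)=1$, regularity gives
$$\mathbb P(|f|\ge t)\le\frac{2Kr}t\ \ \Big(t\ge\frac1{8d}\Big),\qquad\mathbb P(|f-1|\le\gamma)\le3Kr\gamma\ \ \Big(\gamma\le\frac12\Big).\tag{7}$$

We claim that $M\le4d^2Kr$. In any finite family of the vectors $v$, a basis of maximal volume expresses the others with coefficients in $[-1,1]$. So wherever one of their functions exceeds $1/2$, one of at most $d$ basis functions has $|f|\ge1/(2d)$. By (7) this has probability at most $4d^2Kr$. Exhausting a countable dense subset of the vectors $v$ proves the claim.

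Put $s=3KrN/M$, so that $s/N\ge3/(4d^2)$. The events $\{|f|>t\}$, $\{|f-1|\le\gamma\}$ and $\{w'\text{ errs}\}$ form a class of VC dimension $O(d)$. With probability $1-\delta/2$, all their frequencies in $U$ are within $\zeta=C\sqrt{(d+\ln(1/\delta))/N}$ of their probabilities conditioned on $\mathrm{DIS}(V)$. We condition on such a pool.

For $C_2$ large we have $\zeta N\le s\min(\frac1{8d},\frac\tau2)$ and $1/\tau\le N$. Counting points of $U$, we obtain
$$\#\{|f|>t\}\le\frac st+\frac s{8d}\ \ \Big(t\ge\frac1{8d}\Big),\qquad\#\{|f-1|\le\gamma\}\le2s\gamma\ \ \Big(\frac\tau2\le\gamma\le\frac12\Big).\tag{8}$$
Moreover, $\frac MN\sum_U\psi_{w'}$ is within $2M\zeta\le\eta/2$ of $\mathrm{err}(w')-\mathrm{err}(w)$.

It now suffices to show that each grade satisfies, with probability $1-\delta/(2L)$,
$$\sup_{w'\in V}\Big|\frac{|G|}m\sum_{S_G}\psi_{w'}-\sum_G\psi_{w'}\Big|\le C\tau s,\tag{9}$$
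where $C$ does not depend on $C_1$ or $C_2$. The grades then contribute a total error of at most $\frac MN\cdot LC\tau s=3C\eta/C_1\le\eta/2$.

Fix a grade $G$, taken from a set $R$ of size $n$. If $n\le s$, the VC inequality gives (9) directly. So assume $n>s$. If $|f|<1$ on all of $G$, then $\psi_{w'}$ vanishes on $G$. We therefore need only consider the set $V'$ of those $w'$ with $\max_G|f|\ge1$, and may assume it is nonempty.

**Step 2: an $\ell_1$ bound.** For $w'\in V'$, let $g=\omega f\in\mathbb R^R$ and $H=\|g\|_\infty\ge1$. By Fact 2, (8) and $|g|\le|f|$,
$$H^2\le\frac{2d}n\int_0^H2t\,\#\{|g|>t\}\,dt\le\frac{2d}n\Big(\frac n{64d^2}+2sH+\frac{sH^2}{8d}\Big)\le\frac{H^2}2+\frac{4ds}nH.$$
So $H\le8ds/n$. This implies both $n\le8ds$ and $H\le8d$. Integrating (8) once more,
$$\|g\|_1\le\frac n{8d}+s\ln(8dH)+\frac{sH}{8d}\le CsL.$$

**Step 3: nets.** Let $E\subseteq\mathbb R^R$ be the subspace of vectors in Fact 2, and let $B_1,B_2,B_\infty$ be its unit balls in the three norms. A standard Gaussian vector $\Gamma$ in $E$ has coordinates of variance at most $2d/n$. Hence $(\mathbb E\|\Gamma\|_\infty)^2\le CdL/n$.

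Write $\mathcal N$ for covering numbers. For a symmetric convex body $A\subset E$, Sudakov's inequality and its dual [LT91, Section 3.3] state that
$$\ln\mathcal N(A,tB_2)\le\frac{C(\mathbb E\sup_{a\in A}a\cdot\Gamma)^2}{t^2},\qquad\ln\mathcal N(B_2,tA)\le\frac{C(\mathbb E\|\Gamma\|_A)^2}{t^2}.$$
Apply the first to $B_1$ and the second to $B_\infty$, both at scale $\sqrt t$. Composing the two covers gives $\ln\mathcal N(B_1,tB_\infty)\le CdL/(nt)$.

We have $g=f$ on $G$. By Step 2, for each $\gamma>0$ the set $V'$ therefore contains a $\gamma$-net, for the distance $\max_G|f-f'|$, whose size has logarithm at most $CdsL^2/(n\gamma)$.

**Step 4: chaining.** Let $\gamma_i=2^{-i}$ for $i=1,\dots,I$, where $\tau/2<\gamma_I\le\tau$. Then $I\le L$. For $w'\in V'$, let $\psi_i$ and $f_i$ belong to its nearest point in the $\gamma_i$-net. On $G$, write
$$\psi_{w'}=\psi_1+\sum_{i<I}(\psi_{i+1}-\psi_i)+(\psi_{w'}-\psi_I).$$
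Every term is bounded by $1$ in absolute value, and (8) controls the supports:

- $\psi_1$ is supported on $\{f_1\ge1\}$, which has at most $3s$ points.
- $\psi_{i+1}-\psi_i$ is supported on $\{|f-1|\le\gamma_i\}$, which has at most $2s\gamma_i$ points.
- $|\psi_{w'}-\psi_I|$ is at most the indicator of $\{|f_I-1|\le\gamma_I\}$. This set has at most $2s\gamma_I$ points and depends only on the net point.

At level $i$ we must thus control at most $\exp(CdsL^2/(n\gamma_i))$ functions, each supported on at most $6s\gamma_i$ points. For one such function, Bernstein's inequality bounds the deviation in (9) by $C(\sqrt{ns\gamma_iu/m}+nu/m)$, except with probability $2e^{-u}$.

Take $u$ to be a large constant times $dsL^2/(n\gamma_i)$. Since $ds/n\ge1/8$, the union bound over level $i$ fails with probability at most $\delta/(2L^2)$. The resulting deviation is at most
$$C\Big(sL\sqrt{\frac dm}+\frac{dsL^2}{\gamma_im}\Big)\le\frac{C\tau s}L.$$
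The $I\le L$ levels contribute $C\tau s$ in total. For the last term, both its sum over $G$ and its estimate are at most $2s\tau+C\tau s/L$ in absolute value. This proves (9). ∎

**Theorem 4.** *Suppose Algorithm 2 is run on a $K$-regular problem with arbitrary labels. With probability $1-\delta$, its output has error at most $\nu+\epsilon$, and the number of labels queried is*
$$O\Big(K^2d\,\Lambda^7\Big(\ln\frac1\epsilon+\frac{\nu^2}{\epsilon^2}\Big)\Big),\qquad\Lambda=\ln\Big(\frac{2dK}\delta\Big(1+\frac\nu\epsilon\Big)\log_2\frac1\epsilon\Big).$$

*Proof.* By Lemma 6, all $k_0$ calls are accurate with probability $1-\delta$. On this event, induction shows that $h^*\in V_k$ and that every member of $V_k$ has excess error at most $\epsilon_k$. Hence $r_k\le2(\nu+2\epsilon_k)+\epsilon_k$, and $L=O(\Lambda)$ in every call. Sum the label counts of Lemma 6, using $\sum_k(r_k/\epsilon_k)^2=O(\ln\frac1\epsilon+\nu^2/\epsilon^2)$. ∎

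The algorithm does not need to know $\nu$. For constant $K$, and up to the factor $\Lambda^7$, this is the rate that [ZC14] obtains for log-concave distributions. Here it holds even when $\theta$ and $\varphi_c$ are both of order $d$.

## 6 Conclusion and Open Questions

On smooth problems, confidence-rated prediction can save far more than $\sqrt d$, but a power law in the error-abstention curve keeps the saving below $d$ by a factor that Theorem 3 determines. For regular linear problems, graded confidence removes both coefficients. Several questions remain.

- What is the second-order term in the exponent of Theorem 3?
- Does Theorem 4 extend to nonlinear smooth classes? Our proof uses linearity both to form the grades and to bound their entropy.
- Can Theorem 4 be achieved in polynomial time if error $O(\nu)+\epsilon$ is allowed? Algorithm 2 keeps an explicit candidate set and is not efficient.
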